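# A short proof of the efficiency of optimal taxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge taxes in a selfish routing game are optimal if every traffic equilibrium minimizes the total latency. Karakostas and Kolliopoulos showed that when such taxes are counted in the social cost, the coordination ratio is at most $1+\beta(\mathcal L)$, where $\beta(\mathcal L)$ depends only on the family $\mathcal L$ of latency functions. We prove this theorem, in a slightly stronger additive form, by one chain of inequalities in which the taxes cancel at the first step. We also shorten and improve their comparison with the untaxed optimum, which concerns homogeneous users and marginal cost taxes. Finally, for heterogeneous users and polynomial latencies with nonnegative coefficients, the same chain gives the exact worst-case ratio. It equals $(1+\sqrt2)/2$ for linear latencies and is below $3/2$ for every degree.

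## 1 Introduction

In *selfish routing*, several classes of infinitesimal users send traffic through a network whose edges slow down as their load grows. At a *traffic equilibrium* every user travels on a cheapest available path [15]. An equilibrium need not minimize the total latency. The worst-case ratio between its cost and the optimal cost is the *coordination ratio* [11], which equals $4/3$ for linear latency functions [13].

Taxes on the edges can remove this inefficiency. If the users are *homogeneous*, i.e., equally sensitive to taxes, the marginal cost taxes are optimal [2]. For *heterogeneous* users, optimal taxes were shown to exist by Cole, Dodis and Roughgarden [4] for one origin-destination pair, and in [7, 9, 16] for several pairs. Taxes are themselves a burden on the users [3], so one would like to bound the cost $C(f)$ of a flow $f$ with both latency and taxes included. The main theorem of Karakostas and Kolliopoulos [10, Theorem 2] states that under optimal taxes

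$$\frac{C(f^*)}{C(\bar f)}\le 1+\beta(\mathcal L)$$

for every equilibrium $f^*$ and every minimizer $\bar f$ of $C$. Here $\beta(\mathcal L)$ is the parameter of Correa, Schulz and Stier-Moses [5]. For linear latencies the bound is $5/4$. Related bounds for taxes that need not be optimal were obtained by Han and Yang [8].

In Section 3 we prove that under optimal taxes

$$C(f^*)-C(\bar f)\le\beta(\mathcal L)\,C_{OPT},$$

where $C_{OPT}\le C(\bar f)$ is the minimum total latency. The proof in [10] expands the cost class by class, passes to an auxiliary optimal flow, estimates the latency part, and then reassembles it with the tax part. We estimate the *difference* of the two costs instead. The taxes and sensitivities then drop out, and what remains is the estimate of [5, 6] for untaxed networks. This is a shorter route and not a new principle. Both proofs use the equilibrium condition, the definition of $\beta(\mathcal L)$ and the optimality of the taxes, and ours consists of one application of each.

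In Section 4 we consider homogeneous users, marginal cost taxes, and differentiable latencies with $l(cx)\ge c^n l(x)$ for $c\in[0,1]$. We show that

$$\frac{C(f^*)}{C_{OPT}}\le n+1 .$$

In [10] this is proved for polynomials, and a separate argument gives $2^n+1$ for latencies with a convex derivative, through an integral inequality. A single differentiation replaces both arguments and needs no convexity.

In Section 5 we change one step of the chain of Section 3 and obtain the exact worst-case value of $C(f^*)/C(\bar f)$ for heterogeneous users and polynomial latencies with nonnegative coefficients. That section is not needed for the results of [10]. The only outside result we use is linear programming duality, and only to show that optimal taxes exist.

## 2 The model

We use the model of [10]. There is a directed network $G=(V,E)$ and there are $k$ classes of users. Class $i$ has a demand $d_i>0$, a finite nonempty set $\mathcal P_i$ of paths from its origin to its destination, and a tax-sensitivity $a(i)>0$. Paths are labelled by their class, so the sets $\mathcal P_i$ are disjoint. The set of *feasible* flows is

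$$K:=\Big\{f\ge0:\ \sum_{P\in\mathcal P_i}f_P=d_i\ \text{ for all } i\Big\},$$

and $f_e:=\sum_{P\ni e}f_P$ is the load of edge $e$.

Each edge has a strictly increasing latency function $l_e:\mathbb R_+\to\mathbb R_+$. The *total latency* of a flow is $L(f):=\sum_e f_el_e(f_e)$. As in [10], we assume that $L$ has a minimizer $\hat f$ on $K$, and we put $C_{OPT}:=L(\hat f)$.

Given taxes $b_e\ge0$, the cost of a path $P\in\mathcal P_i$ and the cost of a flow are

$$T_P(f):=\sum_{e\in P}\big(l_e(f_e)+a(i)b_e\big),\qquad C(f):=\langle T(f),f\rangle .$$

Since taxes are nonnegative, $L(f)\le C(f)$.

**Definition 1.** *A flow $f^*\in K$ is an* equilibrium *if*

$$\langle T(f^*),f^*\rangle\le\langle T(f^*),g\rangle\qquad\text{for all } g\in K. \tag{1}$$

*The taxes $b$ are* optimal *if every equilibrium $f^*$ satisfies $L(f^*)=C_{OPT}$.*

The tax on a path does not depend on the flow. Hence, for all flows $f,g$ and every vector $h$ indexed by the paths,

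$$\langle T(f)-T(g),h\rangle=\sum_e h_e\big(l_e(f_e)-l_e(g_e)\big). \tag{2}$$

## 3 Bounding the coordination ratio

The main theorem is stated in [10] for the taxes supplied by the following known result. Our proof applies to all optimal taxes and does not use this result, but we include it so that nothing is left to a citation. The first paragraph of its proof is the linear programming argument of [7, 16]. The second is the classical monotonicity argument for uniqueness (cf. [1, 14]).

**Theorem 1.** [7, 9, 16] *There are taxes $b\ge0$ for which an equilibrium exists and every equilibrium $f^*$ satisfies $f^*_e=\hat f_e$ for all $e$. In particular, these taxes are optimal.*

*Proof.* Let $f$ solve the feasible and bounded linear program

$$\min\ \sum_i\frac1{a(i)}\sum_{P\in\mathcal P_i}h_P\sum_{e\in P}l_e(\hat f_e)\qquad\text{s.t. } h\in K,\quad h_e\le\hat f_e\ \ \forall e .$$

Then $f_e=\hat f_e$ for all $e$, since otherwise $L(f)<L(\hat f)$. By duality, the constraints $h_e\le\hat f_e$ have multipliers $b_e\ge0$ such that $f$ minimizes the objective plus $\sum_eb_eh_e$ over all of $K$. With $b$ as the taxes, this function is $\sum_i a(i)^{-1}\sum_{P\in\mathcal P_i}h_PT_P(f)$. The constraints of $K$ treat the classes separately, so $f$ minimizes each inner sum. Thus $f$ satisfies (1).

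Let $f^*$ be any equilibrium. Add (1) for $f^*$ with $g=f$ to (1) for $f$ with $g=f^*$. By (2) we get

$$\sum_e(f^*_e-f_e)\big(l_e(f^*_e)-l_e(f_e)\big)\le0. \tag{3}$$

Since the $l_e$ are strictly increasing, $f^*_e=f_e$ for all $e$. ∎

For a family $\mathcal L$ of latency functions, let $\beta(\mathcal L)$ be the least number $\beta\ge0$ such that

$$x\big(l(u)-l(x)\big)\le\beta\,u\,l(u)\qquad\text{for all } l\in\mathcal L \text{ and } x,u\ge0. \tag{4}$$

This is the definition of [5], used in [10], with the denominator cleared. We can now prove the main theorem.

**Theorem 2.** *Suppose that the latency functions belong to $\mathcal L$ and the taxes are optimal. Then every equilibrium $f^*$ and every feasible flow $g$ satisfy*

$$C(f^*)\le C(g)+\beta(\mathcal L)\,C_{OPT}\le\big(1+\beta(\mathcal L)\big)\,C(g).$$

*Proof.* By (1), (2) and (4), in this order,

$$C(f^*)-C(g)\le\langle T(f^*)-T(g),g\rangle=\sum_e g_e\big(l_e(f^*_e)-l_e(g_e)\big)\le\beta(\mathcal L)\,L(f^*), \tag{5}$$

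and $L(f^*)=C_{OPT}\le L(g)\le C(g)$. ∎

Taking $g=\bar f$ gives Theorem 2 of [10]. Note that (5) holds for arbitrary taxes. Bounding $L(f^*)$ by $C(f^*)$ gives the ratio $1/(1-\beta(\mathcal L))$ of [5] when $\beta(\mathcal L)<1$. Optimal taxes allow us to bound it by $C(g)$ instead, and this is the whole difference between $4/3$ and $5/4$.

For $n>0$, let $\mathcal L_n$ be the family of latency functions with $l(cx)\ge c^nl(x)$ for all $c\in[0,1]$ and $x\ge0$. It contains the nonconstant polynomials of degree at most $n$ with nonnegative coefficients.

**Corollary 1.** [5, 10] *For latencies in $\mathcal L_n$ and optimal taxes, the coordination ratio is at most $1+n/(n+1)^{1+1/n}$. For linear latencies it is at most $5/4$.*

*Proof.* The left side of (4) is nonpositive if $x\ge u$. If $x=cu$ with $c<1$, it is at most $c(1-c^n)\,u\,l(u)$. The factor $c(1-c^n)$ is largest when $c^n=1/(n+1)$. ∎

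## 4 Comparison to the untaxed optimum

Suppose that the latency functions are differentiable, and write $l^*(u):=l(u)+u\,l'(u)$ for the derivative of $u\,l(u)$. If $f$ minimizes $L$ on the convex set $K$, then the derivative of $L$ at $f$ in the direction of any $g\in K$ is nonnegative:

$$\sum_e(g_e-f_e)\,l_e^*(f_e)\ge0. \tag{6}$$

**Theorem 3.** *Let $a(i)=1$ for all $i$, let the $l_e$ be differentiable functions in $\mathcal L_n$, and let $b_e:=\hat f_e\,l_e'(\hat f_e)$ be the marginal cost taxes. Then every equilibrium $f^*$ satisfies*

$$C(f^*)\le(n+1)\,C_{OPT}.$$

*Proof.* With these taxes, (6) for $f=\hat f$ says that $\hat f$ is an equilibrium. By (3), $f^*$ has the same loads as $\hat f$, so $C(f^*)=\sum_e\hat f_e\,l_e^*(\hat f_e)$.

For $l\in\mathcal L_n$ we have $l(u)-l(cu)\le(1-c^n)\,l(u)$. Dividing by $1-c$ and letting $c\uparrow1$ gives $u\,l'(u)\le n\,l(u)$. Therefore $l_e^*\le(n+1)\,l_e$ on every edge. ∎

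This contains Theorem 4 of [10], and it improves the bounds $3$ and $2^n+1$ in Theorem 5 of [10] to $2$ and $n+1$. Equality holds when every $l_e$ is a multiple of $x^n$.

## 5 The exact ratio for polynomial latencies

The proof of Theorem 2 used the optimality of $f^*$ only through $L(f^*)\le L(g)$. Using (6) instead gives a sharp bound.

Following Roughgarden [12], call $l$ *standard* if it is differentiable and $x\,l(x)$ is convex. For such an $l$, convexity gives

$$D_l(x,u):=x\,l(x)+(u-x)\,l^*(u)\ \ge\ u\,l(u)\qquad\text{for all } x,u\ge0. \tag{7}$$

For a family $\mathcal L$ of standard functions, let $\gamma(\mathcal L)$ be the least number $\gamma\ge0$ such that

$$x\big(l(u)-l(x)\big)\le\gamma\,D_l(x,u)\qquad\text{for all } l\in\mathcal L\text{ and } x,u\ge0. \tag{8}$$

By (7), only pairs with $0<x<u$ matter in (8), and $\gamma(\mathcal L)\le\beta(\mathcal L)$. The lower bound below is a two-class version of Pigou's two-link example (cf. [12, 13]).

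**Theorem 4.** *For latencies in a family $\mathcal L$ of standard functions and optimal taxes, the coordination ratio is at most $1+\gamma(\mathcal L)$. If $\mathcal L$ contains all functions $y\mapsto p+qy$ with $p,q>0$, then no smaller constant is valid, even for two parallel edges and two classes of different sensitivities.*

*Proof.* Let $f^*$ be an equilibrium, $g\in K$ and $\gamma=\gamma(\mathcal L)$. Replace the last step of (5) by (8), and then apply (6) with $f=f^*$:

$$C(f^*)-C(g)\le\gamma\Big(L(g)+\sum_e(f^*_e-g_e)\,l_e^*(f^*_e)\Big)\le\gamma L(g)\le\gamma\,C(g).$$

For the lower bound, fix $l\in\mathcal L$, $0<x<u$ and $0<\varepsilon<1$. Edge 1 has latency $l$ and tax $u\,l'(u)$. Edge 2 has latency $y\mapsto l^*(u)+\varepsilon y$ and no tax. Class 1 has demand $x$ and sensitivity $\varepsilon$. Class 2 has demand $u-x$ and sensitivity $1$.

Edge 1 never costs a user more than $l^*(u)$, while edge 2 costs $l^*(u)$ when empty and more when used. So the only equilibrium $f^*$ sends all traffic on edge 1. A flow with load $y$ on edge 2 has total latency at least $D_l(u-y,u)\ge u\,l(u)=L(f^*)$, so the taxes are optimal.

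Let $g$ send class 1 on edge 1 and class 2 on edge 2. As $\varepsilon\to0$,

$$C(g)\to D_l(x,u),\qquad C(f^*)\to x\,l(u)+(u-x)\,l^*(u)=D_l(x,u)+x\big(l(u)-l(x)\big).$$

The supremum of the ratio of these limits over $l$, $x$ and $u$ is $1+\gamma(\mathcal L)$. ∎

**Corollary 2.** *For heterogeneous users, optimal taxes, and nonconstant polynomial latencies of degree at most $d$ with nonnegative coefficients, the supremum of the coordination ratio is $1+\gamma_d$, where*

$$\gamma_d:=\max_{s\ge0}\ \frac{1-e^{-s}}{e^{-s}+(d+1)(e^{s/d}-1)} .$$

*Moreover, $1+\gamma_1=(1+\sqrt2)/2$, and $1+\gamma_d<3/2$ for every $d$.*

*Proof.* For $l(x)=x^j$ with $j\ge1$, the substitution $x=ue^{-s/j}$ shows that the least constant in (8) is $\gamma_j$. The quantity

$$(j+1)(e^{s/j}-1)=\Big(1+\frac1j\Big)\sum_{r\ge1}\frac{s^r}{r!\,j^{\,r-1}}$$

is nonincreasing in $j$ and is at least $s$. The first property gives $\gamma_j\le\gamma_d$ for $j\le d$. Both sides of (8) are linear in $l$, and constant functions satisfy (8) for every $\gamma\ge0$. Hence $\gamma(\mathcal L)=\gamma_d$ for this family, and Theorem 4 applies.

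The second property gives $\gamma_d\le\max_{s\ge0}(1-e^{-s})/(e^{-s}+s)$. This is less than $1/2$ because $3e^{-s}+s\ge1+\ln3>2$.

For $d=1$, put $z=1-e^{-s}$. The fraction defining $\gamma_1$ becomes $z(1-z)/(1+z^2)$, whose maximum is $(\sqrt2-1)/2$, attained at $z=\sqrt2-1$. ∎

For $d=1,2,3,4$ the exact ratios are approximately $1.207$, $1.287$, $1.330$ and $1.356$. The corresponding bounds of Corollary 1 are $1.25$, $1.385$, $1.472$ and $1.535$, and they tend to $2$ as the degree grows.

## References

1. H. Z. Aashtiani and T. L. Magnanti. Equilibria on a congested transportation network. *SIAM Journal on Algebraic and Discrete Methods*, 2:213–226, 1981.
2. M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
3. R. Cole, Y. Dodis, and T. Roughgarden. How much can taxes help selfish routing? In *Proc. 4th ACM Conference on Electronic Commerce*, pages 98–107, 2003.
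4. R. Cole, Y. Dodis, and T. Roughgarden. Pricing network edges for heterogeneous selfish users. In *Proc. 35th ACM STOC*, pages 521–530, 2003.
5. J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Selfish routing in capacitated networks. *Mathematics of Operations Research*, 29:961–976, 2004.
6. J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior*, 64:457–469, 2008.
7. L. Fleischer, K. Jain, and M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. In *Proc. 45th IEEE FOCS*, 2004.
8. D. Han and H. Yang. The multi-class, multi-criterion traffic equilibrium and the efficiency of congestion pricing. *Transportation Research Part E*, 44:753–773, 2008.
9. G. Karakostas and S. G. Kolliopoulos. Edge pricing of multicommodity networks for heterogeneous selfish users. In *Proc. 45th IEEE FOCS*, 2004.
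10. G. Karakostas and S. G. Kolliopoulos. The efficiency of optimal taxes. In *Proc. 1st Workshop on Combinatorial and Algorithmic Aspects of Networking*, 2004.
11. E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. In *Proc. 16th STACS*, pages 404–413, 1999.
12. T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67:341–364, 2003.
13. T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49:236–259, 2002.
14. M. J. Smith. The existence, uniqueness and stability of traffic equilibria. *Transportation Research Part B*, 13:295–304, 1979.
15. J. G. Wardrop. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers, Part II*, 1:325–378, 1952.
16. H. Yang and H.-J. Huang. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research Part B*, 38:1–15, 2004.
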